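\documentclass[11pt,reqno]{amsart}
\usepackage[top=1.2in, bottom=1.2in, left=1.4in, right=1.4in]{geometry}
\usepackage{amsfonts, amssymb, amsmath}

\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Pr}[1]{\mathbb{P}\left\{ #1 \right\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Hanson-Wright inequality by induction on the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note contains a short, self-contained proof of the Hanson-Wright inequality
for quadratic forms in independent, centered, sub-gaussian random variables.
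Integrating out one coordinate bounds the exponential moment of the form by that of
a form in one variable fewer, and the two norms of the new matrix are small enough
to close an induction. The proof uses no decoupling, no normal random variables
and no diagonalization, and the diagonal needs no separate treatment.
\end{abstract}

\maketitle

\section{Hanson-Wright inequality}

The Hanson-Wright inequality controls the deviations of a quadratic form in
independent, centered, sub-gaussian random variables by two norms of its matrix.
The usual proofs set the diagonal aside and compare the rest with a form in normal
random variables, which can be computed explicitly; see Remark~\ref{rem: related}.
Here we show that the required bound on the moment generating function can itself
serve as an induction hypothesis, so that no comparison is needed.
Two variants that follow from the same induction are recorded in
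Section~\ref{s: variants}.

We keep the notation of \cite{RV}. For a random variable $\xi$, write
$\|\xi\|_{L_p} = (\E|\xi|^p)^{1/p}$, and call $\xi$ sub-gaussian if
$$
\|\xi\|_{\psi_2} := \sup_{p \ge 1} p^{-1/2} \|\xi\|_{L_p} < \infty.
$$
Nothing about sub-gaussian random variables will be used beyond this definition.
The operator norm of a real matrix $A = (a_{ij})$ is denoted by $\|A\|$, and its
Hilbert-Schmidt norm by $\|A\|_\HS = (\sum_{i,j} a_{ij}^2)^{1/2}$.
If $A$ is symmetric, then $\|A\| = \max_{\|y\|_2 = 1} |y^\tran A y|$ and
$\|A\|_\HS^2 = \tr A^2$.

\begin{theorem}[Hanson-Wright inequality]  \label{thm: HW}
  Suppose that the coordinates of $X = (X_1,\ldots,X_n)$ are independent real random
  variables with $\E X_i = 0$ and $\|X_i\|_{\psi_2} \le K$, where $K>0$.
  For each nonzero real $n \times n$ matrix $A$ and each $t \ge 0$, one has
  $$
  \Pr{|X^\tran A X - \E X^\tran A X| > t}
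  \le 2 \exp \Big[ - c \min \Big( \frac{t^2}{K^4 \|A\|_\HS^2},
  \frac{t}{K^2 \|A\|} \Big) \Big],
  $$
  where $c>0$ is an absolute constant.
\end{theorem}

\begin{remark}[Related results]  \label{rem: related}
The inequality goes back to Hanson and Wright \cite{HW} and Wright \cite{W}, whose
bounds involve the operator norm of $(|a_{ij}|)$. In the form above it is
\cite[Theorem~1.1]{RV}. There Rudelson and Vershynin apply Bernstein's inequality to
the diagonal, decouple the off-diagonal part, and reduce it to normal random
variables. An argument of Lata{\l}a for diagonal-free matrices, included in
\cite{BM}, also relies on decoupling.

The simplest earlier proof that we know, and the closest to this one, is due to
Ziemann \cite{Z}. He avoids decoupling by replacing the coordinates in the
off-diagonal part with normal ones, one at a time. He then diagonalizes the matrix,
uses rotation invariance, and estimates the chi-squared moment generating function.
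The diagonal is handled by another lemma, and the two parts are joined by the
Cauchy-Schwarz inequality. Sk\'orski \cite{S} combines such a replacement with a tilt
of the coordinates. He obtains sharp constants under the stronger assumptions
$\E X_i^2 = 1$ and $\E e^{uX_i} \le e^{u^2/2}$ for all $u \in \R$.

As in \cite{Z}, we integrate out the last coordinate, and the square of a linear form
appears in the exponent. In \cite{Z} this square is linearized by a new normal
variable. We absorb it into the matrix instead. The point of this note is that the
resulting matrix obeys two one-line estimates, \eqref{eq: op} and \eqref{eq: HS}.
They take the place of the comparison and of the whole calculation for normal
variables. The diagonal is carried along, so there is nothing to split or recombine,
and a single one-dimensional estimate suffices. We do not optimize $c$, and our
numerical constants are worse than those of \cite{Z, S}.

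The other ingredients are familiar. Step~1 is the textbook Taylor estimate for a
moment generating function, applied to a linear and a quadratic term together; finer
joint bounds of this kind are used in \cite{S}. The rank-one update in Step~2 imitates
the Schur complement that arises on integrating out one variable of a Gaussian
integral, as in the backward recursions of risk-sensitive control \cite{J}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm: HW}]
The statement is invariant under the scaling $(X,K,t) \mapsto (sX, sK, s^2 t)$, $s>0$,
so we may take $K = 1/20$. Put $Q_A(X) := X^\tran A X - \E X^\tran A X$,
which is linear in $A$. We will show by induction on $n$ that
\begin{equation}  \label{eq: MGF}
\E \exp Q_A(X) \le \exp \big( \|A\|_\HS^2 \big)
\quad \text{whenever } \|A\| \le 1.
\end{equation}

\medskip
{\bf Step 1: one random variable.}
Let $\xi$ be any of the coordinates $X_i$. We claim that
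\begin{equation}  \label{eq: scalar}
\E \exp \big[ a(\xi^2 - \E \xi^2) + 2b\xi \big] \le \exp \big( a^2 + b^2/2 \big)
\quad \text{for } |a| \le 1, \ b \in \R.
\end{equation}
Denote the expression in square brackets by $W$, and let $U := 5\xi^2 + \E \xi^2$.
The bound $2|b\xi| \le 4\xi^2 + b^2/4$ gives $|W| \le U + b^2/4$, and the
Cauchy-Schwarz inequality in $\R^2$ gives
$$
W^2 \le (a^2+b^2)(U^2+U) \le 2(a^2+b^2)(e^U-1).
$$
Since $\E W = 0$ and $e^w \le 1 + w + \frac12 w^2 e^{|w|}$ by Taylor's formula,
it follows that
$$
\E e^W \le 1 + (a^2+b^2) \, e^{b^2/4} \E (e^{2U}-1).
$$
For $k \ge 1$ we have
$\|2U\|_{L_k} \le 12 \|\xi\|_{L_{2k}}^2 \le 24 K^2 k \le k/(5e)$ and $k! \ge (k/e)^k$.
Hence $\E(e^{2U}-1) \le \sum_{k \ge 1} 5^{-k} = 1/4$, and
$$
\E e^W \le \Big( 1 + \frac{a^2+b^2}{4} \Big) e^{b^2/4} \le e^{a^2 + b^2/2}.
$$
This proves \eqref{eq: scalar}. The case $b=0$ is \eqref{eq: MGF} for $n=1$.

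\medskip
{\bf Step 2: removing a coordinate.}
Let $n \ge 2$ and $\|A\| \le 1$. We may assume that $A$ is symmetric, because passing
to $(A + A^\tran)/2$ preserves the form and increases neither norm.
Separate the last coordinate by writing
$$
X = \begin{bmatrix} Y \\ \xi \end{bmatrix}, \qquad
A = \begin{bmatrix} B & v \\ v^\tran & a \end{bmatrix},
\qquad \text{and set} \quad A' := B + \tfrac12 v v^\tran.
$$
Then $|a| \le 1$, $\|B\| \le 1$, and
$$
Q_A(X) = Q_B(Y) + a(\xi^2 - \E \xi^2) + 2 \ip{v}{Y} \xi.
$$
Condition on $Y$ and apply \eqref{eq: scalar} with $b = \ip{v}{Y}$. This yields
\begin{equation}  \label{eq: recursion}
\begin{aligned}
\E \exp Q_A(X)
&\le \E \exp \big[ a^2 + Q_B(Y) + \tfrac12 \ip{v}{Y}^2 \big] \\
&\le \exp \big( a^2 + \|v\|_2^2 \big) \E \exp Q_{A'}(Y),
\end{aligned}
\end{equation}
where the second line holds because $\E X_i^2 \le 2K^2 \le 2$ and
\begin{equation}  \label{eq: absorb}
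Q_B(Y) + \tfrac12 \ip{v}{Y}^2 = Q_{A'}(Y) + \tfrac12 \sum_{i<n} v_i^2 \E X_i^2.
\end{equation}

\medskip
{\bf Step 3: norms of the new matrix.}
For a unit vector $y \in \R^{n-1}$, applying $A$ to $(y,0)$ shows that
$\|By\|_2^2 + \ip{v}{y}^2 \le 1$. Therefore
\begin{equation}  \label{eq: op}
|y^\tran A' y| \le \|By\|_2 + \tfrac12 \ip{v}{y}^2
\le \tfrac12 \big( 1 + \|By\|_2^2 + \ip{v}{y}^2 \big) \le 1.
\end{equation}
As $A'$ is symmetric, this means that $\|A'\| \le 1$. In turn,
\begin{equation}  \label{eq: HS}
\|A'\|_\HS^2 - \|B\|_\HS^2 = \tr \big[ (A'-B)(A'+B) \big]
= \tfrac12 v^\tran (A'+B) v \le \|v\|_2^2.
\end{equation}
By \eqref{eq: op}, the induction hypothesis applies to $A'$ and $Y$.
Together with \eqref{eq: recursion} and \eqref{eq: HS}, it gives
$$
\E \exp Q_A(X) \le \exp \big( a^2 + 2\|v\|_2^2 + \|B\|_\HS^2 \big)
= \exp \big( \|A\|_\HS^2 \big).
$$
Thus \eqref{eq: MGF} holds in every dimension.

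\medskip
{\bf Step 4: the tail bound.}
Now let $A$ be any nonzero matrix, and choose
$\lambda := \min \big( t/(2\|A\|_\HS^2), \, 1/\|A\| \big)$.
By Markov's inequality and \eqref{eq: MGF} for the matrices $\pm \lambda A$,
\begin{equation}  \label{eq: tail}
\begin{aligned}
\Pr{|Q_A(X)| > t}
&\le 2 \exp \big( -\lambda t + \lambda^2 \|A\|_\HS^2 \big)
\le 2 \exp(-\lambda t/2) \\
&= 2 \exp \Big[ - \min \Big( \frac{t^2}{4\|A\|_\HS^2}, \frac{t}{2\|A\|} \Big) \Big].
\end{aligned}
\end{equation}
Since $K = 1/20$, the theorem follows with $c = \frac14 \cdot 20^{-4}$.
\end{proof}

\section{Two variants}  \label{s: variants}

The following statements illustrate how little the induction asks of the coordinates.
We claim no novelty for the bounds themselves.

The first concerns random signs, for which Step~1 can be skipped and the constants
become moderate.

\begin{proposition}[Random signs]
  Let $\varepsilon$ be uniformly distributed on $\{-1,1\}^n$.
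  For each nonzero real $n \times n$ matrix $A$ and each $t \ge 0$, one has
  $$
  \Pr{|\varepsilon^\tran A \varepsilon - \tr A| > t}
  \le 2 \exp \Big[ - \min \Big( \frac{t^2}{64\|A\|_\HS^2},
  \frac{t}{8\|A\|} \Big) \Big].
  $$
\end{proposition}

\begin{proof}
Besides independence and zero means, the derivation of \eqref{eq: tail} uses only
\eqref{eq: scalar} and $\E X_i^2 \le 2$. For $X = \varepsilon/2$ we have
$X_i^2 = 1/4$, and the left side of \eqref{eq: scalar} equals
$\cosh b \le e^{b^2/2}$. It remains to use \eqref{eq: tail} with $t/4$ in place of $t$.
\end{proof}

The second variant relaxes independence. This is possible because each coordinate is
integrated out conditionally on the earlier ones only. The martingale structure of the
off-diagonal sum was emphasized in \cite{Z}.

\begin{proposition}[Martingale differences]
  Let $X_1,\ldots,X_n$ be real random variables adapted to a filtration
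  $\FF_0 \subset \cdots \subset \FF_n$, and let $K>0$. Suppose that, almost surely,
  $$
  \E[X_i \mid \FF_{i-1}] = 0, \qquad
  \E\big[ |X_i|^p \mid \FF_{i-1} \big] \le (K \sqrt{p})^p
  \quad \text{for all } i \text{ and } p \ge 1.
  $$
  Put $\sigma_i^2 := \E[X_i^2 \mid \FF_{i-1}]$. Then the bound of
  Theorem~\ref{thm: HW} holds with $\E X^\tran A X$ replaced by the random variable
  $\sum_i a_{ii} \sigma_i^2$.
\end{proposition}

\begin{proof}
Scale to $K = 1/20$, and redefine $Q_A(X) := X^\tran A X - \sum_i a_{ii} \sigma_i^2$.
Step~1 applies to the conditional distribution of $X_i$ given $\FF_{i-1}$; in
particular, \eqref{eq: MGF} holds for $n=1$. In Step~2, write $\sigma_n^2$ for
$\E \xi^2$ and condition on $\FF_{n-1}$, with respect to which $Y$ and $Q_B(Y)$ are
measurable. Identity \eqref{eq: absorb} holds with $\sigma_i^2 \le 2K^2$ in place of
$\E X_i^2$, so \eqref{eq: recursion} remains true. Steps~3 and~4 are unchanged.
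\end{proof}

\end{document}
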